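# THE SECOND-ORDER CONE APPROXIMATIONS ALGORITHM AND THE PROJECTIVE LENGTH OF THE CENTRAL PATH

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Given a strictly feasible primal-dual pair of conic programs and a $\vartheta$-logarithmically homogeneous, self-concordant barrier, we assign to each arc of the central path its projective length $\Lambda=\sqrt\vartheta\int\sqrt{dp\,dq}/(p+q)$, where $p$ and $q$ are the primal and dual errors. We show that $\Lambda$ determines, instance by instance, the number of steps of Chua's primal-dual second-order cone approximations algorithm, started from a pair in its neighborhood whose objective values occur on the central path. For any regular cone and any radius $r\le1/3$, this number is $(1+O(r))\Lambda/r+O(1)$, with absolute constants. For symmetric cones with the standard barrier, it is $\Theta(1+\Lambda)$ for each fixed $r<1$. For strictly complementary semidefinite programs and $r\le1/3$, we prove that the iterates converge and compute the exact linear rate of the duality gap.

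*Mathematics Subject Classification.* 90C22, 90C25, 90C51.

*Key words and phrases.* second-order cone, central path, self-concordant barrier, iteration complexity.

## 1. INTRODUCTION

This paper asks how many steps the primal-dual second-order cone approximations algorithm takes on a given instance.

The algorithm is due to Chua [2]. It alternates between a conic program and its dual, each time replacing the underlying cone by an inscribed second-order cone of radius $r<1$. For symmetric cones of rank $n$, Chua proved that $O(\sqrt n\ln\frac1\varepsilon)$ steps reduce the duality gap by a factor $\varepsilon$, with a constant of order $r^{-2}(1-r)^{-2}$. Renegar and Sondjaja [14] obtained a bound of the same order in $n$ for a related method for hyperbolic programming. Both are worst-case upper bounds.

A step within a second-order cone changes the direction of an iterate only a little, but it may change the scale arbitrarily. We therefore measure the central path in the local norm after discarding its radial motion. The primal and dual paths then have the same length $\Lambda$, which depends only on the objective values along them. We call it the *projective length*.

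Let $J$ be the number of steps that reduce the gap by the factor $\varepsilon$, and let $\Lambda$ be the length of the corresponding arc. Suppose that the starting pair lies in the neighborhood of the algorithm and that its objective values occur on the central path. We prove that, for every regular cone, every logarithmically homogeneous, self-concordant barrier and every $r\le1/3$,

$$\frac{\Lambda}{r+r^2}-1\;\le\;J\;\le\;\frac{\Lambda}{r-\frac32r^2}+6 .$$

Neither the dimension nor the barrier parameter enters the constants. For symmetric cones with the standard barrier we prove two-sided bounds for every $r<1$. In both settings the algorithm is, on each instance, within a constant factor of the best method that follows the central path by second-order cone steps, in the sense of Theorem 14.

For strictly complementary semidefinite programs of order $n$, with a primal solution of rank $d$ and with $r\le1/3$, we go further. The iterates converge, and the factor by which two consecutive steps multiply the gap tends to

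$$\frac{\sqrt{d(n-d)}-r\sqrt{n-r^2}}{\sqrt{d(n-d)}+r\sqrt{n-r^2}}. \tag{1}$$

Other measures of the central path have been used to count iterations. Nesterov and Todd [13] showed that the Riemannian length of the primal-dual path is $\sqrt\vartheta\ln\frac1\varepsilon$ on every instance, and Nesterov and Nemirovski [12] studied the length of the primal path. The curvature integral of Sonnevend, Stoer and Zhao [15] governs predictor-corrector methods, and gives their iteration count exactly in the limit of vanishing neighborhoods; see [6, 8]. For linear programming, Allamigeon et al. [1] gave a method that matches any path-following method up to a factor polynomial in the dimension. The metric used here is, up to scale, the affine metric of the barrier studied by Hildebrand [5], and the form $dp\,dq/(p+q)^2$ belongs to the cross-ratio geometry of [4]. We are not aware of an earlier instance-wise bound for Chua's algorithm.

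Section 2 introduces the projective length and compares it with a primal-dual proximity measure. Section 3 analyzes the algorithm on general cones. Section 4 treats all radii on symmetric cones, and the rate of convergence in semidefinite programming. Section 5 compares the algorithm with other path-following methods.

## 2. THE PROJECTIVE LENGTH OF THE CENTRAL PATH

Throughout, $K$ is a regular, open, convex cone in a Euclidean space $\mathbb E$, with open dual cone $K^*$, and $f$ is a $\vartheta$-logarithmically homogeneous, self-concordant barrier for $K$.

### 2.1. Barriers and Second-Order Cones

Let $g$ and $H$ be the gradient and Hessian of $f$. We write $\langle u,v\rangle_x=\langle u,H(x)v\rangle$ for the local inner product, $\|\cdot\|_x$ for its norm, and $\omega(t)=t-\ln(1+t)$.

We use the following standard facts [10, 11]. The conjugate $f^*(s)=-\inf_x\{\langle s,x\rangle+f(x)\}$ is a barrier of the same kind for $K^*$, with the same parameter. The maps $-g$ and $-g^*$ are mutually inverse, $H^*(-g(x))=H(x)^{-1}$, and $f(x)+f^*(-g(x))=-\vartheta$. Moreover,

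$$H(x)x=-g(x),\quad\|x\|_x^2=\vartheta,\quad D^3f(x)[x,u,v]=-2\langle u,v\rangle_x,\quad|D^3f(x)[h,h,h]|\le2\|h\|_x^3, \tag{2}$$

$$\omega(\|h\|_x)\le f(x+h)-f(x)-\langle g(x),h\rangle\le\omega(-\|h\|_x). \tag{3}$$

The left inequality in (3) holds if $x+h\in K$. The right one holds if $\|h\|_x<1$, which implies $x+h\in K$.

For $r\in(0,1)$, let $K_r(x)$ be the open second-order cone generated by the ball $\{z:\|z-x\|_x<r\}$. The nonzero points of its closure lie in $K$. Define $K_r^*(s)\subset K^*$ in the same way from $f^*$.

We use the functional proximity measure (see [9])

$$\Psi(x,s)=\min_{t>0}\{f(x)+f^*(ts)+t\langle x,s\rangle\}=f(x)+f^*(s)+\vartheta\ln\frac{\langle x,s\rangle}\vartheta+\vartheta .$$

It is nonnegative, is invariant under positive scaling of either argument, and vanishes when $s=-g(x)$.

**Lemma 1.** *Let $x\in K$, $s\in K^*$ and $r\in(0,1)$. If $s\in\operatorname{cl}K_r^*(-g(x))$, then $\Psi(x,s)\le\omega(-r)$. If $s\notin K_r^*(-g(x))$, then $\Psi(x,s)\ge\omega(r)$. The same holds with the primal and dual roles exchanged.*

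*Proof.* With $w=-g(x)$,
$$f(x)+f^*(ts)+t\langle x,s\rangle=f^*(ts)-f^*(w)-\langle g^*(w),ts-w\rangle .$$
In the first case the local norm of $ts-w$ at $w$ is at most $r$ for some $t>0$. In the second it is at least $r$ for all $t>0$. Apply (3) to $f^*$. □

### 2.2. The Projective Length

For a subspace $L\subset\mathbb E$, consider the pair

$$\inf\{\langle\hat s,x\rangle:x\in L+\hat x,\ x\in\operatorname{cl}K\},\qquad\inf\{\langle\hat x,s\rangle:s\in L^\perp+\hat s,\ s\in\operatorname{cl}K^*\}.$$

As in [2], we assume that both problems are strictly feasible, and exclude trivial cases by assuming $\hat x\notin L$ and $\hat s\notin L^\perp$.

The *errors* $p(x)$ and $q(s)$ are the amounts by which the two objective values exceed their infima. They are positive at strictly feasible points, since neither objective is constant. By strong duality, every feasible pair satisfies

$$\langle x,s\rangle=p(x)+q(s). \tag{4}$$

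The central path consists of the strictly feasible pairs $(x_\mu,s_\mu)$ with $s_\mu=-\mu g(x_\mu)$, $\mu>0$. It is twice continuously differentiable. Its errors $p_\mu$ and $q_\mu$ have sum $\vartheta\mu$. Primes denote derivatives in $\mu$.

**Proposition 2.** *Both $p'_\mu$ and $q'_\mu$ are positive. The component of $x'_\mu$ orthogonal to $x_\mu$ in the local inner product has local norm $\mu^{-1}\sqrt{p'_\mu q'_\mu/\vartheta}$. The same holds for the dual path.*

*Proof.* We have $x'\in L$ and $s'=s/\mu-\mu H(x)x'\in L^\perp$. Hence $p'=\langle s,x'\rangle=\mu^2\|x'\|_x^2$. If $x'=0$, then $s\in L^\perp$, which is excluded. So $p'>0$, and $q'>0$ by symmetry. Since $\langle x',x\rangle_x=p'/\mu$, the squared norm in question is $\mu^{-2}(p'-p'^2/\vartheta)$. Finally, $p'+q'=\vartheta$. □

The *projective length* of the arc $\mu_1\le\mu\le\mu_0$ is

$$\int_{\mu_1}^{\mu_0}\sqrt{\frac{p'_\mu q'_\mu}\vartheta}\,\frac{d\mu}\mu=\sqrt\vartheta\int\frac{\sqrt{dp\,dq}}{p+q}. \tag{5}$$

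We reparametrize the path as $(x(\ell),s(\ell))$, where the *position* $\ell$ is projective arc length, increasing as $\mu$ decreases. It ranges over an open interval. We write $p(\ell)$ and $q(\ell)$ for the errors and $\gamma(\ell)=p(\ell)+q(\ell)$ for the gap. Dots denote derivatives in $\ell$. Thus

$$\dot p<0,\qquad\dot q<0,\qquad\vartheta\,\dot p\,\dot q=(p+q)^2. \tag{6}$$

**Proposition 3.** *For positions $m<\ell$,*

$$\ell-m\le\frac{\sqrt\vartheta}2\ln\frac{\gamma(m)}{\gamma(\ell)}\qquad\text{and}\qquad\sinh^2\frac{\ell-m}{\sqrt\vartheta}\le\frac{(p(m)-p(\ell))(q(m)-q(\ell))}{\gamma(m)\gamma(\ell)} .$$

*Proof.* By (6), $-\dot\gamma\ge2\sqrt{\dot p\dot q}=2\gamma/\sqrt\vartheta$, which gives the first inequality.

For the second, put $p_0=p(m)$ and $q_0=q(m)$, and write its right side as $\sinh^2\sigma(\ell)$ with $\sigma\ge0$. Then
$$\cosh^2\sigma=\frac{(p_0+q)(p+q_0)}{(p_0+q_0)(p+q)} .$$
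Logarithmic differentiation and the arithmetic-geometric mean inequality give
$$2\dot\sigma\tanh\sigma=\frac{|\dot p|(q_0-q)}{(p+q)(p+q_0)}+\frac{|\dot q|(p_0-p)}{(p+q)(p_0+q)}\ge\frac2{\sqrt\vartheta}\tanh\sigma .$$
Hence $\dot\sigma\ge1/\sqrt\vartheta$ for $\ell>m$, while $\sigma(m)=0$. □

### 2.3. Proximity Along the Central Path

The next theorem is our main tool. It shows that the proximity of a primal and a dual central point is controlled from both sides by the length of the arc between them. Put

$$\psi(\ell,m)=\Psi(x(\ell),s(m)),\qquad W(\ell,m)=\frac{\vartheta\,\dot p(\ell)\dot q(m)}{(p(\ell)+q(m))^2}.$$

**Theorem 4.** *For any two positions $\ell$ and $m$, with $t=|\ell-m|$,*

$$e^{-t}-1+t\le\psi(\ell,m)\le e^t-1-t\qquad\text{and}\qquad W(\ell,m)\le e^t .$$

*Proof.* Unless an argument is shown, quantities are evaluated at $\ell$. Let
$$B=\frac{\dot p}{p+q},\qquad\kappa=\frac{\ddot p}{\dot p}-2B .$$
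We first show that

$$|\kappa|\le1-\frac1\vartheta. \tag{7}$$

Since $\langle\dot x,x\rangle_x=\dot p/\mu=\vartheta B$, the vector $u=\dot x-Bx$ satisfies $\langle u,x\rangle_x=0$ and $\|u\|_x=1$. Differentiating $s=-\mu g(x)$ gives
$$\mu H(x)u=\frac{\dot q}{p+q}\,s-\dot s .$$
As $\ddot x\in L$ and $\dot s\in L^\perp$, it follows from (6) that $\langle\ddot x,u\rangle_x=\ddot p/\dot p$. Therefore $\langle\dot u,u\rangle_x=\ddot p/\dot p-B$. Differentiating $\|u\|_x^2=1$ and using (2), we obtain
$$0=D^3f(x)[u+Bx,u,u]+2\langle\dot u,u\rangle_x=D^3f(x)[u,u,u]+2\kappa .$$
Now apply the last inequality of (2) to $h=\pm u+x/\vartheta$:
$$\pm\kappa+\frac3\vartheta+\frac1{\vartheta^2}\le\Big(1+\frac1\vartheta\Big)^{3/2}\le\Big(1+\frac1\vartheta\Big)^2 .$$
This proves (7). (The sharp bound on $D^3f(x)[u,u,u]$ for such $u$ is in [5, Theorem 1.5].)

Next fix $m$, and let $A=\dot p/(p+q(m))$ and $\eta=\partial\psi/\partial\ell$. The derivative of $f(x(\ell))$ is $-\vartheta B$, so (4) gives $\eta=\vartheta(A-B)$. In particular, $\eta$ has the sign of $\ell-m$. Differentiating once more and using (6),

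$$\dot\eta=\frac{\ddot p}{\dot p}\,\eta+1-\vartheta(A^2-B^2)=1+\kappa\eta-\frac{\eta^2}\vartheta. \tag{8}$$

For either choice of sign, let $\zeta(t)=|\eta(m\pm t)|$. Then $\zeta(0)=0$, and (7) and (8) give
$$(1-\zeta)\Big(1+\frac\zeta\vartheta\Big)\le\frac{d\zeta}{dt}\le1+\zeta .$$
The left side is at least $1-\zeta$ wherever $\zeta\le1$. By comparison, $1-e^{-t}\le\zeta(t)\le e^t-1$. Integrating from $\psi(m,m)=0$ proves the bounds on $\psi$.

Finally, $W(m,m)=1$, and the derivative of $\ln W(m\pm t,m)$ in $t$ is $\pm\kappa-2\zeta/\vartheta\le1$. □

Call a strictly feasible $x$ *located* if $p(x)=p(\ell)$ for some $\ell$. We then say that $x$ has position $\ell$ and *excess* $E(x)=f(x)-f(x(\ell))$. The same terms apply to dual points, with $q$ and $f^*$. Since the central errors decrease to zero, a strictly feasible point is located as soon as its error is at most that of a located point of the same problem. Let

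$$\bar r=\ln\frac1{1-r}.$$

**Corollary 5.** *Let $x$ and $s$ be located, with positions $\ell$ and $m$. Then their excesses are nonnegative, and*

$$\Psi(x,s)=E(x)+E(s)+\psi(\ell,m). \tag{9}$$

*Consequently $|\ell-m|\le\Psi(x,s)+1$, and $|\ell-m|\le\bar r$ if $\Psi(x,s)\le\omega(-r)$. The central pair with gap $\langle x,s\rangle$ has its position between $\ell$ and $m$.*

*Proof.* By (4), $\langle x,s\rangle=p(\ell)+q(m)$. This gives (9) and the last statement. Taking $s=s(\ell)$ in (9) shows that $E(x)\ge0$, and likewise $E(s)\ge0$. The function $e^{-t}-1+t$ is increasing, exceeds $t-1$, and equals $\omega(-r)$ at $t=\bar r$. Apply Theorem 4. □

## 3. THE ALGORITHM ON GENERAL CONES

### 3.1. Description of Algorithm

We list the primal and dual iterates in one sequence $z_0,z_1,z_2,\dots$, with the primal ones at odd indices. For a symmetric cone with its standard barrier, two steps below form one iteration of [2]. On other cones the algorithm needs the gradients and Hessians of both $f$ and $f^*$.

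> **Primal-Dual Second-Order Cone Approximations Algorithm**
>
> Given $r,\varepsilon\in(0,1)$ and a strictly feasible pair with $s^{in}\in\operatorname{cl}K_r^*(-g(x^{in}))$.
>
> 1. Set $z_0=s^{in}$, $z_1=x^{in}$ and $\gamma_0=\langle z_0,z_1\rangle$.
> 2. For $k=1,2,\dots$, perform step $k$:
>    - If $k$ is odd, set $C_k=K_r^*(-g(z_k))$, and let $z_{k+1}$ minimize $\langle\hat x,\cdot\rangle$ over $(L^\perp+\hat s)\cap\operatorname{cl}C_k$.
>    - If $k$ is even, set $C_k=K_r(-g^*(z_k))$, and let $z_{k+1}$ minimize $\langle\hat s,\cdot\rangle$ over $(L+\hat x)\cap\operatorname{cl}C_k$.
>    - Set $\gamma_k=\langle z_k,z_{k+1}\rangle$, and stop if $\gamma_k\le\varepsilon\gamma_0$.

*For the rest of the paper we assume that $x^{in}$ and $s^{in}$ are located.* This holds, for example, when they form a central pair.

Let $J$ be the number of steps taken, and let $\Lambda$ be the projective length of the arc on which the central gap falls from $\gamma_0$ to $\varepsilon\gamma_0$. In the analysis we let the sequence continue beyond step $J$. We write $\ell_k$ for the position of $z_k$, and $y_k$ for the central point of the same problem at that position. We write $\lambda_k$ for the position of the central pair with gap $\gamma_k$.

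### 3.2. Analysis of Algorithm

The first lemma holds for every radius. It shows that optimizing over a second-order cone also centers the new iterate.

**Lemma 6.** *Suppose that $z_k$ is located and that the subproblem of step $k$ has a located feasible point. Then $z_{k+1}$ exists and is located, and*
$$|\ell_{k+1}-\ell_k|\le\bar r,\qquad E(z_{k+1})\le\omega(-r)-\omega(r).$$

*Proof.* By (4), the objective differs from $\langle z_k,\cdot\rangle$ by a constant. Its sublevel sets are therefore compact, and $z_{k+1}$ exists. This point is nonzero, hence strictly feasible, hence located. Lemma 1 gives $\Psi(z_k,z_{k+1})\le\omega(-r)$, where we allow the arguments of $\Psi$ in either order. Corollary 5 now gives the first inequality.

The point $y_{k+1}$ is not in the open cone $C_k$. Otherwise a slightly later central point would be feasible for the subproblem and better than $z_{k+1}$. So $\Psi(z_k,y_{k+1})\ge\omega(r)$ by Lemma 1. By (9), $E(z_{k+1})=\Psi(z_k,z_{k+1})-\Psi(z_k,y_{k+1})$. □

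**Theorem 7.** *Let $r\le1/3$ and $\underline r=r-\frac32r^2$. Then every step of the algorithm is well defined, and*
$$\underline r\le\ell_{k+1}-\ell_k\le\bar r\qquad\text{for all }k\ge2 .$$

*Proof.* Lemma 6 applies to step 1, for which $z_0$ is feasible. Suppose that it applies to step $k-1$, where $k\ge2$. Let $y$ be a central point of the problem opposite to that of $z_k$, at a position $m$ with $|m-\ell_k|\le\underline r$. By (9), Theorem 4 and Lemma 15 in the Appendix,
$$\Psi(z_k,y)\le\omega(-r)-\omega(r)+e^{\underline r}-1-\underline r<\omega(r).$$
So $y\in C_k$ by Lemma 1. Hence Lemma 6 applies to step $k$, and $\ell_{k+1}\ge m$ for every such $m$. Since the positions form an open interval that contains $\ell_{k+1}$, this forces $\ell_{k+1}\ge\ell_k+\underline r$. □

Thus every step after the first advances along the central path by $r+O(r^2)$.

**Corollary 8.** *If $r\le1/3$, then*
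$$\frac\Lambda{\bar r}-1\le J\le\frac\Lambda{\underline r}+6 .$$

*Proof.* Note that $\bar r\le r+r^2<3\underline r$. By Corollary 5, $\lambda_k$ lies between $\ell_k$ and $\ell_{k+1}$. Also $\ell_2\ge\ell_0\ge\lambda_0-\bar r$. So if $k\ge2$ and $\gamma_k>\varepsilon\gamma_0$, then
$$\lambda_0+\Lambda>\lambda_k\ge\ell_k\ge\lambda_0-\bar r+(k-2)\underline r .$$
This gives $k<\Lambda/\underline r+5$, and hence the upper bound. For the lower bound,

$$\Lambda\le\lambda_J-\lambda_0\le\sum_{k=0}^J|\ell_{k+1}-\ell_k|\le(J+1)\bar r. \tag{10}$$
□

The length can be bounded in terms of the way the initial gap is shared between the two problems.

**Corollary 9.** *Let $\delta=p(x^{in})/\gamma_0$. For every $r\in(0,1)$,*
$$\Lambda\le\min\left\{\frac{\sqrt\vartheta}2\ln\frac1\varepsilon,\ \ \bar r+\sqrt\vartheta\,\operatorname{arsinh}\sqrt{\frac{\delta(1-\delta)}\varepsilon}\right\}.$$

*Proof.* The first bound is in Proposition 3. For the second, let $m=\max\{\ell_0,\ell_1\}\le\lambda_0+\bar r$. We may assume $\lambda_0+\Lambda>m$. We have $p(m)\le\delta\gamma_0$ and $q(m)\le(1-\delta)\gamma_0$. Since $pq/(p+q)$ increases in both variables, $p(m)q(m)/\gamma(m)\le\delta(1-\delta)\gamma_0$. Apply Proposition 3 with $\ell=\lambda_0+\Lambda$. □

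So in the usual logarithmic bound, the initial gap may be replaced by the smaller of the two initial errors. For fixed $r\le1/3$, a bounded number of steps brings the gap below $\vartheta$ times that error. The algorithm does not need to know which error is the smaller.

## 4. SYMMETRIC CONE PROGRAMMING

In this section $K$ is the symmetric cone of a Euclidean Jordan algebra of rank $n$, with identity $e$, quadratic representation $P$ and the trace inner product; see [3]. The barrier is $f=-\ln\det$, so $\vartheta=n$.

### 4.1. Extension to All Radii

A point $z\in K$ lies in $\operatorname{cl}C_k$ if and only if

$$\langle z_k,z\rangle^2-(n-r^2)\langle z,P(z_k)z\rangle\ge0. \tag{11}$$

The left side is symmetric in $z$ and $z_k$ [2, Proposition 5]. Hence $z_{k-1}$ is feasible for step $k$. It follows that, for every $r\in(0,1)$, Lemma 6 applies to all steps and $\ell_{k+1}\ge\ell_{k-1}$.

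For large $r$, the bound on the excess in Lemma 6 is too weak to give progress. We use instead a lower bound on the product of two consecutive improvements.

**Theorem 10.** *For a symmetric cone with its standard barrier and any $r\in(0,1)$,*
$$\frac\Lambda{\bar r}-1\le J\le\frac{2(\Lambda+\bar r)}{\ln(1+r-r^2)}+3 .$$

*Proof.* We use the following inequality, which is proved after the theorem.

**Claim 11.** *For all $k\ge2$,*
$$\chi_k:=\frac{(\gamma_{k-1}-\gamma_k)(\gamma_k-\gamma_{k+1})}{\gamma_{k-1}\gamma_{k+1}}\ge\frac{r^2(1-r)}{n-r^2}.$$

Let $\Delta_k=\ell_{k+1}-\ell_{k-1}\ge0$. Consider the rectangle with sides $[\ell_{k-1},\ell_{k+1}]$ and $[\ell_k,\ell_{k+2}]$, the primal side taken first. Since $W=-n\,\partial_\ell\partial_m\ln(p(\ell)+q(m))$, equation (4) shows that the integral of $W$ over this rectangle is $n\ln(1+\chi_k)$. By Claim 11 and $\ln(1+t)\ge t/(1+t)$, the integral is at least $r^2(1-r)$.

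On the other hand, $|\ell_k-\ell_{k-1}|\le\bar r$. So Theorem 4 bounds the integral by $e^{\bar r}(e^{\Delta_k}-1)(e^{\Delta_{k+1}}-1)$. Therefore
$$(e^{\Delta_k}-1)(e^{\Delta_{k+1}}-1)\ge r^2(1-r)^2 .$$
As $(1+a)(1+b)\ge(1+\sqrt{ab})^2$, we obtain $\Delta_k+\Delta_{k+1}\ge2h$, where $h=\ln(1+r-r^2)$.

The midpoints $m_k=(\ell_k+\ell_{k+1})/2$ are nondecreasing and satisfy $|m_k-\lambda_k|\le\bar r/2$. We have just shown that $m_{k+1}\ge m_{k-1}+h$ for $k\ge2$. So if $\gamma_k>\varepsilon\gamma_0$, then $(k-2)h/2\le m_k-m_0<\Lambda+\bar r$. This gives the upper bound. The lower bound follows from (10). □

*Proof of Claim 11.* We start from the orthogonality relations used in [2, Section 3.4]. Let $L_k$ be $L$ for odd $k$ and $L^\perp$ for even $k$. For $k\ge1$, put
$$\tau_k=\frac{\gamma_k}{n-r^2},\qquad v_k=e-\frac{P(z_k^{1/2})z_{k+1}}{\tau_k},\qquad N_k=P(z_k^{1/2})v_k=z_k-\frac{P(z_k)z_{k+1}}{\tau_k}.$$
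Because the objective is not constant, no feasible point of the open cone $C_k$ is as good as $z_{k+1}$. In particular, (11) holds with equality at $z_{k+1}$. This gives
$$\operatorname{tr}v_k=\|v_k\|^2=r^2,\qquad\langle N_k,z_{k+1}\rangle=0 .$$
The gradient of the left side of (11) at $z_{k+1}$ is $2\gamma_kN_k$. So every $w\in L_{k+1}$ with $\langle z_k,w\rangle\le0$ satisfies $\langle N_k,w\rangle\le0$. By Farkas' lemma,

$$N_k-\nu_kz_k\in L_k\quad\text{for some }\nu_k\ge0. \tag{12}$$

For $k\ge2$, let $u_k=e-P(z_k^{1/2})z_{k-1}/\tau_{k-1}$. The symmetry of (11) gives $\|u_k\|=r$. The identity $P(P(a)b)=P(a)P(b)P(a)$ gives $P(z_k^{1/2})N_{k-1}=\tau_{k-1}(u_k-u_k^2)$. Define
$$a_k=r^2-\langle u_k,v_k\rangle,\qquad b_k=\langle u_k^2-u_k,v_k\rangle .$$
Then $\langle N_k,z_{k-1}\rangle=\tau_{k-1}a_k$ and $\langle N_k,N_{k-1}\rangle=-\tau_{k-1}b_k$.

Both $z_{k-1}-z_{k+1}$ and $N_{k-1}-\nu_{k-1}z_{k+1}$ lie in $L_{k-1}$, so they are orthogonal to the vector in (12). Hence

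$$\nu_k(\gamma_{k-1}-\gamma_k)=\tau_{k-1}a_k,\qquad\nu_{k-1}\nu_k\gamma_k=\tau_{k-1}b_k. \tag{13}$$

In particular $b_k\ge0$. Since $\langle u_k^2,v_k\rangle\le r^3$, we also have $a_k\ge r^2(1-r)+b_k$.

Multiply the first equation of (13) for $k$ and for $k+1$, and eliminate $\nu_k\nu_{k+1}$ with the second. The result is
$$(n-r^2)\,b_{k+1}\chi_k=a_ka_{k+1}.$$
The right side is positive, so $b_{k+1}>0$. The claim follows from $a_{k+1}\ge b_{k+1}$ and $a_k\ge r^2(1-r)$. □

### 4.2. Rate of Convergence in Semidefinite Programming

Now let $K=\mathbb S^n_{++}$. As $\mu\to0$, the central path $(X_\mu,S_\mu)$ and the derivative $p'_\mu$ are bounded semialgebraic functions of $\mu$. So the path converges to an optimal pair $(X^*,S^*)$, and $p'_\mu$ converges to a number $a$. By (5),
$$\Lambda=\Big(\sqrt{a(n-a)/n}+o(1)\Big)\ln\frac1\varepsilon\qquad\text{as }\varepsilon\to0 .$$

Assume strict complementarity: some optimal pair has ranks $d$ and $n-d$. Here $0<d<n$, because the zero matrix is infeasible for both problems.

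Every dual optimal $S$ satisfies $\operatorname{tr}S_\mu^{-1}S=p_\mu/\mu\le n$, so $S\preceq nS^*$. The same holds on the primal side. Hence $X^*$ and $S^*$ also have ranks $d$ and $n-d$. After a congruence, under which the algorithm is invariant, we may take $X^*=\operatorname{diag}(I_d,0)$ and $S^*=\operatorname{diag}(0,I_{n-d})$. We use the block scaling familiar from local convergence analysis (see [7]),

$$X\mapsto D_\mu^{-1}XD_\mu^{-1},\qquad S\mapsto\mu^{-1}D_\mu SD_\mu,\qquad D_\mu=\operatorname{diag}(I_d,\sqrt\mu\,I_{n-d}). \tag{14}$$

**Proposition 12.** *Under strict complementarity, the images of $X_\mu$ and $S_\mu$ under (14) tend to $I$, and $a=n-d$. The images of $L$ and $L^\perp$ tend to subspaces $L_0$ and $L_0^\perp$, each closed under separate scaling of the upper, off-diagonal and lower blocks.*

*Proof.* The images of $X_\mu$ and $S_\mu$ are inverse to each other. The sum of their traces is
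$$\langle X_\mu,X^*\rangle+\frac{p_\mu+q_\mu}\mu+\langle S_\mu,S^*\rangle\to2n .$$
So both tend to $I$. The trace of the lower block of the first is $p_\mu/\mu$, whence $a=n-d$.

The primal scaling multiplies the three blocks by $1$, $\mu^{-1/2}$ and $\mu^{-1}$. Take a basis of the matrices in $L$ that have only an upper block. Extend it to a basis of those with zero lower block, and then to a basis of $L$. After scaling and normalization, each basis matrix tends to a multiple of its last nonzero block. These limits are linearly independent, so they span the limit $L_0$. The assertion about $L^\perp$ follows by orthogonality. □

By Theorem 10, for each fixed $r<1$ the algorithm therefore takes $\Theta(\sqrt{\min\{d,n-d\}}\ln\frac1\varepsilon)$ steps as $\varepsilon\to0$, with constants depending only on $r$. For small radii we can identify the limit of the iterates and the rate.

**Theorem 13.** *For a strictly complementary semidefinite program and $r\le1/3$, the primal and dual iterates converge to $X^*$ and $S^*$, and $\gamma_{k+2}/\gamma_k$ converges to the number (1).*

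*Proof.* Let $t_k=\|z_k-y_k\|_{y_k}$. Since $z_k$ and $y_k$ have equal errors, $\langle g(y_k),z_k-y_k\rangle=0$. By (3) and Lemma 6, for $k\ge2$,
$$\omega(t_k)\le E(z_k)\le\ln\frac{1+r}{1-r}-2r\le\ln2-\frac23<\omega(1/4).$$
So $t=\limsup t_k\le1/4$. We show that $t=0$.

Take a subsequence along which $t_{k+1}\to t$. By symmetry we may assume that each $z_k$ in it is dual. Let $\mu$ and $\theta_k\mu$ be the path parameters at $\ell_k$ and $\ell_{k+1}$, so that $\mu\to0$. The length per unit of $\ln\mu$ tends to $\sqrt{d(n-d)/n}\ge1/\sqrt2$. By Theorem 7 we may assume that $\theta_k\to\theta$, where
$$1/2<(2/3)^{\sqrt2}\le\theta<1 .$$

Apply (14) and pass to a further subsequence. By Proposition 12, the images of $y_k$, $z_k$, $y_{k+1}$, $z_{k+1}$ tend to
$$I,\qquad I+U,\qquad Y=\operatorname{diag}(I_d,\theta I_{n-d}),\qquad Y+V,$$
with $U\in L_0^\perp$ and $V\in L_0$. Moreover $\|U\|\le t$, and $\|Y^{-1/2}VY^{-1/2}\|=t$, so $\|V\|\ge\theta t$.

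The difference $z_{k+1}-y_{k+1}$ is orthogonal to $L^\perp+\mathbb R\hat s$. This space contains $y_k$, $S^*$ and $z_k$. By (12) it also contains $z_kz_{k+1}z_k$. In the limit, $V$ is therefore orthogonal to $I$ and $S^*$, hence to $Y$, and also to $(I+U)(Y+V)(I+U)$. In addition, $UY+YU\in L_0^\perp$ by Proposition 12. It follows that
$$(1-t)^2\|V\|^2\le\langle V,(I+U)V(I+U)\rangle=-\langle V,UYU\rangle\le t^2\|V\| .$$
Thus $\theta t\le\|V\|\le t^2/(1-t)^2\le\frac49t$, and so $t=0$. Since the $y_k$ are bounded, $z_k-y_k\to0$. This proves the convergence of the iterates.

Along any subsequence of dual $z_k$ with $\theta_k\to\theta$, we now have $U=V=0$. So $Y$ lies on the boundary of $K_r(I)$, that is, it makes the angle $\alpha=\arcsin(r/\sqrt n)$ with $I$. In the plane spanned by $X^*$ and $S^*$, the angle $\phi$ from $X^*$ to $I$ has $\tan\phi=\sqrt{(n-d)/d}$. Since $\theta<1$, we get $\theta=\tan(\phi-\alpha)/\tan\phi$.

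For primal $z_k$ the same argument applies, with $\pi/2-\phi$ in place of $\phi$. Over two steps the path parameter is therefore multiplied by a factor tending to
$$\frac{\tan(\phi-\alpha)}{\tan(\phi+\alpha)}=\frac{\sin2\phi-\sin2\alpha}{\sin2\phi+\sin2\alpha},$$
which equals (1). As $p_\mu/\mu$ and $q_\mu/\mu$ have positive limits, the same is true of both errors, and hence of the gap. □

*Remark.* We do not know whether Theorem 13 holds for all $r<1$. The number (1) tends to zero as $r\to1$ exactly when $d=1$ or $d=n-1$.

## 5. COMPARISON WITH OTHER PATH-FOLLOWING ALGORITHMS

We return to general cones. The lower bound of Corollary 8 extends to any method that stays near the central path and, at each iteration, moves at least one of its two points within a second-order cone. The move of the other point is unrestricted.

**Theorem 14.** *Let $\beta\ge0$ and $\rho\in(0,1)$. Let $(x_i,s_i)$, $i=0,\dots,N$, be pairs of located points with $\Psi(x_i,s_i)\le\beta$, with initial gap $\gamma_0$ and final gap at most $\varepsilon\gamma_0$. Suppose that, for each $i<N$, either $x_{i+1}\in\operatorname{cl}K_\rho(x_i)$ or $s_{i+1}\in\operatorname{cl}K_\rho^*(s_i)$. Then*
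$$N\ge\frac\Lambda{5\beta+4+\omega(-\rho)} .$$

*Proof.* By symmetry, consider an iteration in which a positive multiple of $x_{i+1}$ equals $x_i+h$ with $\|h\|_{x_i}\le\rho$. Let $w$ be the multiple of $s_i$ that attains the minimum defining $\Psi(x_i,s_i)$. Argue as in Lemma 1 and use $\omega(t)\ge(t-1)/2$. This shows that $w+g(x_i)$ has norm at most $2\beta+1$ in the norm dual to $\|\cdot\|_{x_i}$. By (3),
$$\Psi(x_{i+1},s_i)\le f(x_i+h)+f^*(w)+\langle x_i+h,w\rangle\le3\beta+1+\omega(-\rho).$$
By Corollary 5, the positions of $x_i,s_i,x_{i+1},s_{i+1}$ lie in an interval of length $5\beta+4+\omega(-\rho)$. This interval contains the positions of the central pairs with gaps $\langle x_i,s_i\rangle$ and $\langle x_{i+1},s_{i+1}\rangle$. Sum over $i$. □

Under the hypotheses of Corollary 8 or Theorem 10, Chua's algorithm is thus optimal in this class on every instance, up to a factor depending only on $r$, $\beta$ and $\rho$. Predictor-corrector methods with long predictor steps lie outside the class, and can converge superlinearly [7].

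Methods that move within Dikin ellipsoids are governed by Riemannian lengths. By the proof of Proposition 2, the primal and dual paths have Riemannian speeds $\sqrt{p'_\mu}$ and $\sqrt{q'_\mu}$ per unit of $\ln\mu$. The projective speed $\sqrt{p'_\mu q'_\mu/\vartheta}$ is within a factor $\sqrt2$ of the smaller one at every point. As the following example shows, the projective length can be far smaller than both Riemannian lengths.

*Example.* Take $K=\mathbb R^n_{++}$ with $n\ge3$, and minimize $\xi$ over the points $x=(\xi,\dots,\xi,1-\xi)$. The dual constraint is $s_1+\dots+s_{n-1}-s_n=1$, and the errors are $p=\xi$ and $q=s_n$. On the central path,
$$\frac1\mu=\frac{n-1}\xi-\frac1{1-\xi},\qquad\ell=\sqrt{\frac{n-1}n}\,\ln\frac{1-\xi}\xi+\text{constant}.$$
At gap $\gamma=n\mu$, the first equation gives $\min\{1/2,\gamma/3\}\le\xi<1-1/n$.

Start at the central pair with gap $M\ge4$, and ask for gap $1/M$. Then $\Lambda\le\ln(3nM)$. So the algorithm with $r=1/3$ takes at most $6\ln(3nM)+6$ steps.

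To reach this accuracy, $\xi$ must fall from at least $1/2$ to at most $1/M$. The sum $s_1+\dots+s_{n-1}$, whose terms are initially equal, must fall from at least $M$ to at most $2$. Hence each of $\sum_{i<n}\ln x_i$ and $\sum_{i<n}\ln s_i$ must decrease by at least $(n-1)\ln(M/2)$. A step of local norm at most $1/2$ changes such a sum by at most $\sqrt n$. Any method that takes such steps, in either the primal or the dual space, therefore needs $\Omega(\sqrt n\ln M)$ of them, whether or not it follows the central path.

## REFERENCES

[1] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh. Interior point methods are not worse than Simplex. In *Proc. 63rd IEEE Symposium on Foundations of Computer Science*, 2022.

[2] C. B. Chua. The primal-dual second-order cone approximations algorithm for symmetric cone programming. *Found. Comput. Math.*, 7, 2007.

[3] J. Faraut and A. Korányi. *Analysis on Symmetric Cones.* Oxford University Press, 1994.

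[4] R. Hildebrand. The cross-ratio manifold: a model of centro-affine geometry. *Int. Electron. J. Geom.*, 4, 2011.

[5] R. Hildebrand. Projectively self-concordant barriers. arXiv:1909.01883.

[6] S. Kakihara, A. Ohara, and T. Tsuchiya. Curvature integrals and iteration complexities in SDP and symmetric cone programs. *Comput. Optim. Appl.*, 57, 2014.

[7] Z.-Q. Luo, J. F. Sturm, and S. Zhang. Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming. *SIAM J. Optim.*, 8, 1998.

[8] R. D. C. Monteiro and T. Tsuchiya. A strong bound on the integral of the central path curvature and its relationship with the iteration-complexity of primal-dual path-following LP algorithms. *Math. Program.*, 115, 2008.

[9] Yu. Nesterov. Long-step strategies in interior-point primal-dual methods. *Math. Program.*, 76, 1997.

[10] Yu. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

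[11] Yu. Nesterov and A. Nemirovski. *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM, 1994.

[12] Yu. Nesterov and A. Nemirovski. Primal central paths and Riemannian distances for convex sets. *Found. Comput. Math.*, 8, 2008.

[13] Yu. Nesterov and M. J. Todd. On the Riemannian geometry defined by self-concordant barriers and interior-point methods. *Found. Comput. Math.*, 2, 2002.

[14] J. Renegar and M. Sondjaja. A polynomial-time affine-scaling method for semidefinite and hyperbolic programming. arXiv:1410.6734.

[15] G. Sonnevend, J. Stoer, and G. Zhao. On the complexity of following the central path of linear programs by linear extrapolation II. *Math. Program.*, 52, 1991.

## APPENDIX A. A TECHNICAL LEMMA

**Lemma 15.** *If $0<r\le1/3$ and $\underline r=r-\frac32r^2$, then $e^{\underline r}-1-\underline r<2\omega(r)-\omega(-r)$.*

*Proof.* The right side vanishes at $r=0$ and has derivative $r(1-3r)/(1-r^2)\ge r-3r^2$. It is therefore at least $\frac12r^2(1-2r)$.

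Comparing the exponential series with a geometric series, the left side is at most
$$\frac{\underline r^2}{2(1-\underline r/3)}\le\frac{r^2(1-3r/2)^2}{2(1-r/3)} .$$
Finally, $(1-2r)(1-r/3)-(1-3r/2)^2=\frac23r-\frac{19}{12}r^2>0$. □
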